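# Deterministic generalization bounds for wide and deep ReLU networks via generalizing flip-resilience

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network can be stable on its training data even when its worst-case Lipschitz constant is enormous. Nagarajan and Kolter (2019) used this to bound the test error of a deterministic ReLU network without a product of spectral norms. Their bound grows polynomially with the width and inversely with the smallest pre-activation on the training set. We remove both dependences. We ask that the Jacobians on training inputs stay bounded when a small fraction of the activation states flip, and we allow many pre-activations in every layer to vanish. For a Gaussian initialization, the resulting sample complexity is polynomial in the depth, the distance from initialization and these training-set quantities, and only polylogarithmic in the width. The main step is to carry the Jacobian condition from one network to another through a description whose length is polylogarithmic in the width.

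## 1 Introduction

Networks often keep generalizing as they are made wider and deeper. A bound that accounts for this should grow slowly with the depth $D$ and hardly at all with the width $H$. It should also apply to the network that training returns, without added noise or compression.

Nagarajan and Kolter (2019), henceforth NK, addressed depth. They showed that bounds on layer norms and Jacobians, checked on training data, extend to test data. Their argument needs perturbations so small that no ReLU changes state. The sample size it requires therefore grows with $1/\gamma_{\min}^2$, where $\gamma_{\min}$ is the smallest absolute pre-activation on the training set. In a Gaussian layer of unit norm, $\gamma_{\min}$ is of order $H^{-3/2}$ even for one input. NK name the removal of this dependence as their main open problem. Their other terms contribute a separate factor $H$.

In this paper we give a bound for the original network with no dependence on $\gamma_{\min}$, no product of spectral norms, and no polynomial factor in $H$. The weights may move anywhere in a Frobenius ball of any fixed radius around the initialization, so the network need not be close to its linearization.

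The result concerns scaling. The polynomial in our bound has high degree, and we make no claim that it is numerically small.

## 2 Background and related work

The norm-based bounds of Bartlett et al. (2017), Neyshabur et al. (2018) and Golowich et al. (2018) contain a product of norms over the layers. Neyshabur et al. (2017) and Arora et al. (2018) avoid it and tolerate flipped units, but they bound the error of a stochastic or compressed network.

Several works after NK treat the deterministic network. Wei and Ma (2019) give Jacobian-based bounds for smooth activations. Banerjee et al. (2020) derandomize PAC-Bayes bounds for ReLU networks at the price of an extra margin that depends on the weights. Muthukumar and Sulam (2023) use stably inactive units, with thresholds that are products over the layers.

The closest work is the all-layer margin of Wei and Ma (2020). It covers ReLU networks and involves neither $\gamma_{\min}$ nor a product of norms. However, it charges layer $d$ a complexity
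$$\min\{\sqrt H\,\|W_d-Z_d\|_F,\ \|W_d-Z_d\|_{1,1}\},$$
where $Z$ is a reference point. This is polynomial in $H$ on a Frobenius ball.

A second line of work removes the width. Bounds in terms of the distance from initialization are known for one hidden layer (Magen and Shamir, 2023; Daniely and Granot, 2024). For deep networks they are known in the tangent-kernel regime, where the radius shrinks with $H$ (Cao and Gu, 2019). Shamir (2026) proves a width-free bound at every depth by sampling neurons. It contains the product of the spectral norms, and it measures Frobenius norms from the origin. At a standard initialization these norms are of order $\sqrt H$.

**Our contributions.** Theorem 4.1(a) replaces $\gamma_{\min}$ by a quantile-type quantity, for any initialization. It is close in spirit to Wei and Ma (2020) and keeps their factor $H$. Our main result, Theorem 4.1(b), removes that factor for Gaussian initializations and remains polynomial in the depth. To our knowledge, no earlier bound has both properties.

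We borrow several ideas. Generalizing a stability condition is the idea of NK. Treating compression errors as perturbations of all layers follows Wei and Ma (2020). Jacobians under sparse flips were studied near initialization by Allen-Zhu et al. (2019). Sampling neurons by squared norm is a form of Maurey's method, also used by Shamir (2026). Our treatment of the initialization combines Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) with an argument modeled on presampling in cryptography (Unruh, 2007; Coretti et al., 2018).

## 3 A general framework

**Notation.** A sample $S$ consists of $m$ independent examples $(x,y)\in\mathbb R^N\times\{1,\dots,K\}$ from a distribution $\mathcal D$. The initialization $Z$ is independent of the data, and $\mathcal H$ is a class of weights that may depend on $Z$. The margin of $W$ at $(x,y)$ is the output for class $y$ minus the largest other output. The example is classified correctly if the margin is positive, and $\mathrm{err}(W)$ is the test error. We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|W\|_F^2=\sum_d\|W_d\|_F^2$.

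**Separating sketches.** Fix any condition on a pair of weights and an example, and call $W$ *resilient* at the example when it holds. Let $\mathrm{fail}_S(W)$ be the fraction of $S$ at which $W$ is not resilient.

A *sketch of length $\mathcal C$* is a map on $\mathcal H$ with at most $e^{\mathcal C}$ values. It is *separating* for a list of examples if the following holds whenever $W$ and $W'$ have the same sketch:

> If $W'$ is resilient at an example in the list, then $W$ classifies that example correctly.

The sketch may depend on $Z$ and on the list. Networks with the same sketch need not have nearby weights or nearby hidden layers, which is what will let us keep the sketch short.

**Theorem 3.1.** *Let $0<\delta<1$. Suppose that for every list of $2m$ examples, with probability at least $1-\delta/4$ over $Z$, there is a separating sketch of length $\mathcal C$. Then with probability at least $1-\delta$ over $Z$ and $S$, every $W\in\mathcal H$ satisfies*
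$$\sqrt{\mathrm{err}(W)}\le\sqrt{\mathrm{fail}_S(W)}+\sqrt{\frac{8(\mathcal C+\ln(4/\delta))}{m}}.\tag{1}$$

The proof, in Appendix C, is the classical symmetrization argument for relative deviations (see Anthony and Shawe-Taylor, 1993).

## 4 Application of our framework to ReLU networks

**Notation.** The network has depth $D\ge3$ and width $H\ge K\ge2$. On input $f^0=x$ it computes $g^d=W_df^{d-1}$ and $f^d=\phi(g^d)$, where $\phi$ is the ReLU. Its output is $g^D$.

The *pattern* of $g\in\mathbb R^H$ is $\mathrm{pat}(g)=\mathbf 1[g>0]\in\{0,1\}^H$. A pattern is *within $s$ flips* of another if they differ in at most $s$ coordinates. For sequences of patterns, we require this in each layer. Given $\theta=(\theta_1,\dots,\theta_{D-1})$, put $\Theta_d=\mathrm{diag}(\theta_d)$ and
$$J_\theta^{d/d'}=W_d\Theta_{d-1}\cdots W_{d'+1}\Theta_{d'}\qquad(1\le d'<d\le D).$$
At the network's own patterns, these are the Jacobians of NK.

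For $0\le s<H$, let $\Gamma_s(g)$ be the Euclidean norm of the $s+1$ entries of $g$ that are smallest in absolute value. Thus $\Gamma_0$ is the smallest absolute pre-activation. In general $\Gamma_s(g)\ge a\sqrt{s/2}$ whenever at most $s/2$ entries have absolute value below $a$.

We call $W$ *resilient* at $(x,y)$, with parameters $(s,\alpha,\gamma,\psi)$, if:

- **(R1)** $\|f^d\|\le\alpha$ for $0\le d<D$.
- **(R2)** $\Gamma_s(g^d)\ge\gamma$ for $1\le d<D$.
- **(R3)** $\|J_\theta^{d/d'}\|\le\psi$ for all $d'<d$ and all $\theta$ within $2s$ flips of the network's patterns at $x$.
- **(R4)** The margin at $(x,y)$ is at least $\gamma$.

**Theorem 4.1.** *Fix $R>0$, $\psi\ge1$, $0<\gamma\le\alpha$ and $0<\delta<1$. In each case below, with probability at least $1-\delta$ over $Z$ and $S$, inequality (1) holds for all $W\in\mathcal H$. Here $c$ is an absolute constant.*

**(a) Any initialization.** *Let $0\le s<H$ and $\mathcal H=\{W:\|W-Z\|_F\le R\}$. With $q_0=\lceil(DR\psi\alpha/\gamma)^2\rceil$, one may take*
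$$\mathcal C=c\,Hq_0\ln(2q_0Dm).$$

**(b) Gaussian initialization.** *Let $L\ge1$. Let the entries of $Z_1,\dots,Z_{D-1}$ be independent, those of $Z_d$ being $\mathcal N(0,\tau_d^2/H)$ with $0\le\tau_d\le L$. Let $Z_D$ be arbitrary and independent of them. Let*
$$\mathcal H=\{W:\ \|W-Z\|_F\le R,\ \ \|W_d\|\le L\text{ and }\|W_d-Z_d\|\le L\text{ for all }d\},$$
*and let $s=\lfloor pH\rfloor$ with $0<p\le(2DL\psi)^{-c}$. One may take*
$$\mathcal C=(K+R^2)^3B^{c},\qquad B=\frac{DL\psi\alpha}{p\gamma}\,\ln\frac{mH(2+R)}{\delta}.$$

Nothing is assumed about test inputs. A training example that violates a condition only adds $1/m$ to $\mathrm{fail}_S$. If there is none, the test error is $O((\mathcal C+\ln(1/\delta))/m)$, whereas the bound of NK has rate $m^{-1/2}$. The parameters can be chosen after training by a union bound over a dyadic grid.

Part (b) would be of little use if $\psi$ or $1/\gamma$ hid a power of $H$ or an exponential in $D$. Proposition F.1 shows that around the standard initialization $\tau_d=\sqrt2$, conditions (R1)–(R3) hold with $\alpha=3$ and with $\psi$, $1/p$ and $1/\gamma$ polynomial in $D$. For any network with such parameters and margin $\gamma$, and with $L=O(1)$, a sample of size $\mathrm{poly}(D,K,R,\ln H)$ gives a small constant error. On the same Frobenius ball, the bounds of NK and of Wei and Ma (2020) need a number of examples polynomial in $H$.

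Condition (R3) is stronger than the Jacobian condition of NK, and some strengthening is needed. NK plot a hypothetical bound in which the median pre-activation replaces $\gamma_{\min}$. Proposition F.2 shows that with unflipped Jacobians, one small pre-activation per layer already invalidates bounds of that kind.

Our theorem does not dominate that of NK on every network. When no pre-activation is small, theirs can be smaller. A union bound gives the minimum of the two.

**Proof idea.** The proof of (b), in Appendix E, has three parts.

1. In each layer we find a low-dimensional subspace outside which the weights act like a fresh Gaussian matrix on all the vectors we need.
2. We describe the action of the weights between these subspaces by a few sampled neurons. Two networks with the same description then have *approximate* forward passes with nearly the same output.
3. We show that (R3) for one of these networks bounds the flipped Jacobians of the other.

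Without the third part, the exact forward pass of the second network could drift from the approximate one by a factor $L^D$. To prove it, we show that the Jacobians are nearly block triangular. One diagonal block is low-dimensional and is controlled by the sampled neurons. The other scales norms by a factor that depends only on the number of active units.

## 5 Summary and future work

We have bounded the test error of a deterministic ReLU network through conditions on its training data, with polynomial dependence on depth, polylogarithmic dependence on width, and no dependence on the smallest pre-activation.

We did not optimize the exponent $c$. We also know no efficient way to certify (R3) when $s$ is proportional to $H$, and we have not measured it on trained networks. Both questions matter for making the bound practical.

# Appendix

## A Notations (continued)

All constants in $O(\cdot)$ are absolute. By homogeneity we rescale the inputs so that $\alpha=1/2$, and hence $\gamma\le1/2$, everywhere except in Appendix F. When constructing sketches we fix a list of $2m$ examples. We discard those with $\|x_i\|>1/2$, since no network is resilient there.

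- A *$t$-trajectory* of $W$ at $x$ is a sequence $(g_d)$ with $\|g_1-W_1x\|\le t$ and $\|g_d-W_d\phi(g_{d-1})\|\le t$ for $d\ge2$. It may stop before layer $D$.
- For a sequence $A=(A_d)$ of at most $D$ matrices or scalars, $\mathrm{gain}(A)$ is the largest norm of a product $A_d\cdots A_{d'+1}$. The empty product counts as $1$.
- A *frame* is a matrix whose nonzero columns are orthonormal.
- For matrices with $H$ rows, $\mathrm{dist}(X,Y)=\min_\Pi\|\Pi X-Y\|_F$, where $\Pi$ ranges over permutation matrices. This is a pseudometric.

## B Useful lemmas

We use the inequalities of Hoeffding and Bernstein, and the following standard facts.

**Nets.** The unit ball and the unit sphere of $\mathbb R^n$ have $\beta$-nets of size at most $(1+2/\beta)^n$. The norm of a linear map is at most twice its maximum on a $\frac12$-net of the sphere.

**Gaussian concentration.** If $z\sim\mathcal N(0,\sigma^2I)$ and $F$ is $1$-Lipschitz, then $\Pr[F(z)-\mathbb EF>u]\le e^{-u^2/2\sigma^2}$ and $\mathrm{Var}\,F\le\sigma^2$.

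**Gaussian conditioning.** Suppose independent matrices with i.i.d. centered Gaussian entries are applied to a sequence of unit vectors. Suppose each query is determined by the earlier answers and is orthogonal to the earlier queries to the same matrix. Then, given the past, each answer has i.i.d. entries with the same law as the entries of that matrix.

**Flips.** The function $\Gamma_s$ is the distance to the set of vectors with at least $s+1$ zero entries. It is therefore $1$-Lipschitz and permutation invariant. A flipped coordinate moves by at least its absolute value, so
$$\|\tilde g-g\|<\Gamma_s(g)\ \Longrightarrow\ \mathrm{pat}(\tilde g)\text{ is within $s$ flips of }\mathrm{pat}(g).\tag{2}$$

**Fractional patterns.** Consider a product whose $d$th factor is linear in $\theta_d$. Its norm is convex in each $\theta_d$ separately. A bound that holds when each $\theta_d$ ranges over a set of patterns thus holds on the convex hulls of those sets.

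**Lemma B.1.** *If $v_d=A_dv_{d-1}+e_d$ for $d>d'$, then*
$$\|v_d-A_d\cdots A_{d'+1}v_{d'}\|\le\mathrm{gain}(A)\sum_{d'<j\le d}\|e_j\|.$$
*If also $\|e_d\|\le\kappa\|v_{d-1}\|$ and $D\kappa\,\mathrm{gain}(A)\le1/2$, then $\|v_d\|\le2\,\mathrm{gain}(A)\|v_{d'}\|$. In particular, changing each $A_d$ by at most such a $\kappa$ at most doubles the gain.*

*Proof.* Unrolling the recursion gives the first claim. It implies that $\mu=\max_d\|v_d\|$ satisfies $\mu\le\mathrm{gain}(A)\|v_{d'}\|+\mu/2$. ∎

**Lemma B.2 (rounding the update).** *Let $0<t\le1$ and $q=\lceil4R^2/t^2\rceil$. There is a set $\mathcal E$, independent of $Z$, with $\ln|\mathcal E|=O(qH\ln(2qDm))$, such that every $\Delta$ with $\|\Delta\|_F\le R$ has a $\hat\Delta\in\mathcal E$ satisfying*
$$\|\Delta_d-\hat\Delta_d\|\le t\ \ (d\ge2),\qquad\max_i\|(\Delta_1-\hat\Delta_1)x_i\|\le t,\qquad\|\Delta_1-\hat\Delta_1\|\le\|\Delta_1\|+t.$$
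*Each $\hat\Delta_d$ has rank at most $q$. Each $\hat\Delta$ comes with a list of at most $q$ inputs $x_i$ whose span contains the rows of $\hat\Delta_1$.*

*Proof.* For $d\ge2$, select the right singular vectors of $\Delta_d$ with singular value above $t/2$. For $d=1$, let $P$ project onto the vectors selected so far. While some $i$ has $\|\Delta_1(I-P)x_i\|>t/2$, select the unit vector along $(I-P)x_i$.

In each layer the selected vectors $v$ are orthonormal, and $u=\Delta_dv$ has norm above $t/2$. So there are at most $q$ of them in total. In each layer, the sum of the terms $uv^\top$ satisfies the required inequalities with $t/2$ in place of $t$.

Round each $u$ to a $t/(4q)$-net of the ball of radius $R$. For $d\ge2$, round each $v$ to a $t/(4qR)$-net of the unit ball. For $d=1$, the vectors $v$ are determined by the indices $i$. Rounding adds at most $t/2$ in spectral norm. Since $R/t\le\sqrt q/2$, each term has at most $2mD(5q^{3/2})^{2H}$ descriptions. ∎

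The next lemma describes every three-dimensional projection of a tall matrix up to a reordering of its rows. The reordering may depend on the projection.

Fix $0<\eta\le1\le\Lambda$ and $0\le\tau\le\Lambda$. Let $\mathcal M$ be the set of $H\times n$ matrices of spectral norm at most $\Lambda$. Let $\mathcal Q$ be the set of $n\times3$ matrices with columns of norm at most $1$. With $\zeta\sim\mathcal N(0,\tau^2I/H)$, call $z\in\mathbb R^H$ *typical* for $M$ if
$$\mathbb E_\zeta\,\mathrm{dist}([MQ,z],[MQ,\zeta])\le\eta\quad\text{for all }Q\in\mathcal Q.$$

**Lemma B.3.** *Let $\lambda=(2\Lambda/\eta)\ln(3nH)$. For an absolute constant $C$, the following hold.*

1. *There is a map $\mathrm{sk}$ on $\mathcal M$ with at most $\exp(n^3\lambda^C)$ values such that $\mathrm{sk}(M)=\mathrm{sk}(M')$ implies $\mathrm{dist}(MQ,M'Q)\le\eta$ for all $Q\in\mathcal Q$.*
2. *If $H\ge n\lambda^C$ and $M\in\mathcal M$ is fixed, then $z\sim\mathcal N(0,\tau^2I/H)$ is typical for $M$ except with probability $\exp(-\eta^2H/64\Lambda^2)$.*
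3. *If $\mathrm{sk}(M)=\mathrm{sk}(M')$, $z$ is typical for $M$, and $z'$ is typical for $M'$, then $\mathrm{dist}([MQ,z],[M'Q,z'])\le3\eta$ for all $Q\in\mathcal Q$.*

*Proof.* By scaling, assume $\Lambda=1$. Let $\beta=\eta/100$. Let $\mathcal Q_0\subset\mathcal Q$ consist of the matrices with columns in a $\beta$-net of the unit ball, so $|\mathcal Q_0|\le(3/\beta)^{3n}$.

Let $\mathrm{rd}$ round each entry toward zero to the set $\{0\}\cup\{\pm\beta H^{-1/2}(1+\beta)^j:j\ge0\}$. It moves an entry $y$ by at most $\beta(|y|+H^{-1/2})$. Hence, if $Y\in\mathbb R^{H\times3}$ has columns of norm at most $2$, then $\|Y-\mathrm{rd}(Y)\|_F\le6\beta$. The rows of $\mathrm{rd}(Y)$ lie in a fixed set of $\ell=\lambda^{O(1)}$ values.

(1) Round the entries of $M$ toward zero to multiples of $\beta/\sqrt{nH}$. The result $\bar M$, with rows $a_j$, satisfies $\|M-\bar M\|_F\le\beta$ and $\|\bar M\|_F^2\le n$. For $Q\in\mathcal Q_0$ and each of the $\ell$ values $y$, set
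$$E_{Q,y}=\|y\|^2\cdot\#\{j:\mathrm{rd}(a_jQ)=y\}\le12.$$
Let $a$ be a random row, equal to $a_j$ with probability $\|a_j\|^2/n$ and to zero otherwise. The variable
$$n\|y\|^2\|a\|^{-2}\,\mathbf 1[\mathrm{rd}(aQ)=y],$$
read as $0$ when $a=0$, lies in $[0,3n]$ and has mean $E_{Q,y}$. Its variance is thus at most $36n$.

By Bernstein's inequality and a union bound over $(Q,y)$, some list of $n^2\lambda^{O(1)}$ rows estimates every $E_{Q,y}$ within $\beta^2/\ell$. Let $\mathrm{sk}(M)$ be such a list. A row has at most $(3\sqrt{nH}/\beta)^n$ values, which gives the stated count.

If $M$ and $M'$ have the same list, then $\sum_y|E_{Q,y}-E'_{Q,y}|\le2\beta^2$. Match equal rows of $\mathrm{rd}(\bar MQ)$ and $\mathrm{rd}(\bar M'Q)$ as far as possible. The remaining rows have total squared norm at most $2\beta^2$, so matching them arbitrarily costs at most $2\beta$. Undoing the roundings and passing from $\mathcal Q_0$ to $\mathcal Q$ adds at most $18\beta$.

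(2) Fix $Q\in\mathcal Q_0$ and group the rows by their value in $\mathrm{rd}(MQ)$. Let $\Pi$ permute each group so that $z$ is ordered there like $\zeta$. Then $\|\Pi MQ-MQ\|_F\le12\beta$.

For two independent standard Gaussian samples of size $j$, the $\ell_1$ distance between the sorted samples equals the integral of the absolute difference of their counting functions. With $\Phi$ the Gaussian distribution function, its mean is at most $\int\sqrt{2j\Phi(1-\Phi)}=O(\sqrt j)$. Summing over the groups gives $\mathbb E\|\Pi z-\zeta\|_1=O(\sqrt\ell)$. Also $\mathbb E\|\Pi z-\zeta\|_\infty=O(\sqrt{\ln(2H)/H})$. By Cauchy–Schwarz,
$$\mathbb E\|\Pi z-\zeta\|=O\big((\ell\ln(2H)/H)^{1/4}\big).$$
So the $1$-Lipschitz function $z\mapsto\mathbb E_\zeta\,\mathrm{dist}([MQ,z],[MQ,\zeta])$ has mean at most $\eta/4$. It exceeds $\eta/2$ with probability at most $e^{-\eta^2H/32}$. Take a union bound over $\mathcal Q_0$. Passing to $\mathcal Q$ adds at most $4\beta$.

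(3) Let $\Pi$ attain $\mathrm{dist}(MQ,M'Q)$. Apply the triangle inequality along $[MQ,z]$, $[MQ,\zeta]$, $[M'Q,\Pi\zeta]$, $[M'Q,z']$. Then average over $\zeta$, using that $\Pi\zeta$ has the law of $\zeta$. ∎

## C Proof for Theorem 3.1

Let $\kappa$ be the last term of (1), so $\kappa^2\ge8/m$. Suppose some $W$ violates (1), and let $e=\mathrm{err}(W)>0$. Its error $e'$ on an independent sample $S'$ of size $m$ satisfies
$$\mathbb E(\sqrt{e'}-\sqrt e)^2\le\mathbb E(e'-e)^2/e\le1/m.$$
Thus $\sqrt{e'}\ge\sqrt e-\kappa/2$ with probability at least $1/2$. The probability of a violation is therefore at most twice the probability that some $W$ has
$$\sqrt{e'}>\sqrt{\mathrm{fail}_S(W)}+\kappa/2.\tag{3}$$

Draw $Z$ and $m$ pairs of examples first. Then split each pair between $S$ and $S'$ by a fair coin. Except with probability $\delta/4$ there is a separating sketch, which we fix before tossing the coins.

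For each value of the sketch, let $I$ be the set of examples misclassified by some network with that value. No network with that value is resilient anywhere in $I$. Let $a$ and $b$ be the fractions of $S$ and $S'$ that lie in $I$. Then (3) implies $\sqrt b-\sqrt a>\kappa/2$, and hence $b-a>(\kappa/2)\sqrt{a+b}$.

Here $a+b$ does not depend on the coins, and $m(b-a)$ is a sum of at most $m(a+b)$ independent signs. By Hoeffding's inequality the event has probability at most $e^{-m\kappa^2/8}$. The total probability is at most $2(\delta/4+e^{\mathcal C-m\kappa^2/8})=\delta$. ∎

## D Perturbation bounds

### D.1 Forward passes

**Lemma D.1.** *Let $(g_d)$ be a $t$-trajectory and $(\tilde g_d)$ a $\tilde t$-trajectory of $W$ at $x$. Suppose $\Gamma_s(g_d)\ge\gamma_0$ for $d<D$. Suppose all Jacobians $J_\theta^{d/d'}$ with $\theta$ within $s$ flips of $(\mathrm{pat}(g_d))$ have norm at most $\psi_0$, where $\psi_0\ge1$. If $D\psi_0(t+\tilde t)<\gamma_0$, then $\|\tilde g_d-g_d\|\le D\psi_0(t+\tilde t)$ for all $d$.*

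*Proof.* Suppose the claim holds in all layers $j<d$. By (2), at most $s$ units flip in each of them. Hence $\phi(\tilde g_j)-\phi(g_j)=\Theta_j(\tilde g_j-g_j)$, where $\theta_j\in[0,1]^H$ agrees with $\mathrm{pat}(g_j)$ outside $s$ coordinates. Such a $\theta_j$ is a convex combination of patterns within $s$ flips. Unrolling gives $\tilde g_d-g_d=e_d+\sum_{j<d}J_\theta^{d/j}e_j$ with $\|e_j\|\le t+\tilde t$. ∎

### D.2 Nearly triangular Jacobians

Let $A_2,\dots,A_{D-1}$ be $H\times H$ matrices and let $\chi_2,\dots,\chi_{D-1}\ge0$. Let $U_1,\dots,U_{D-1}$ be frames of rank at most $s$, where $1\le s<H$. Put $T_d=U_d^\top A_dU_{d-1}$.

For each layer $d'$, consider these subspaces:

- the range of $U_{d'}$;
- one line orthogonal to that range;
- the $\lceil H/s\rceil$ coordinate subspaces given by a partition into blocks of size at most $s$.

In each, fix a $\frac12$-net of the unit sphere with at most $5^s$ points. A *probe* starts at one of these points $v_{d'}$ and continues by $v_d=A_dv_{d-1}$. Write $\xi_d=(I-U_dU_d^\top)v_d$. The probe *passes* if, for all $d'<d<D$,
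$$\|U_d^\top A_d\xi_{d-1}\|\le\epsilon\|\xi_{d-1}\|,\qquad\big|\|A_d\xi_{d-1}\|-\chi_d\|\xi_{d-1}\|\big|\le\epsilon\|\xi_{d-1}\|.\tag{4}$$

**Lemma D.2.** *Let $\Lambda,G\ge1$ and $\epsilon=1/(200D^2\Lambda G^2)$. Suppose $\|A_d\|\le\Lambda$ for all $d$, and every probe passes.*

1. *If $\mathrm{gain}(A)\le G$, then $\mathrm{gain}(T)\le4G$ and $\mathrm{gain}(\chi)\le4G$.*
2. *If $\mathrm{gain}(T)\le8G$ and $\mathrm{gain}(\chi)\le8G$, then $\mathrm{gain}(A)=O(D\Lambda G^2\sqrt{H/s})$.*

*Proof.* Put $b_d=U_d^\top v_d$. Substituting $v_{d-1}=U_{d-1}b_{d-1}+\xi_{d-1}$ and using (4) gives
$$\|b_d-T_db_{d-1}\|\le\epsilon\|v_{d-1}\|,\qquad\big|\|\xi_d\|-\chi_d\|\xi_{d-1}\|\big|\le\Lambda\|b_{d-1}\|+2\epsilon\|v_{d-1}\|.$$
We apply Lemma B.1 to these two recursions.

(1) Every probe has $\|v_d\|\le G$. The probes starting in the range of $U_{d'}$ give
$$\mathrm{gain}(T)\le2\big(G+D\epsilon G\,\mathrm{gain}(T)\big),$$
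so $\mathrm{gain}(T)\le4G$. A probe starting on the orthogonal line has $b_{d'}=0$ and $\|\xi_{d'}\|=1$. For it, $\|b_d\|\le4D\epsilon G^2$. Therefore
$$\mathrm{gain}(\chi)\le G+D(4\Lambda D\epsilon G^2+2\epsilon G)\,\mathrm{gain}(\chi),$$
so $\mathrm{gain}(\chi)\le2G$.

(2) Take any probe and let $\mu=\max_d\|v_d\|$. Then
$$\|b_d\|\le8G(1+D\epsilon\mu),\qquad\|\xi_d\|\le8G\big(1+D\Lambda\max_j\|b_j\|+2D\epsilon\mu\big).$$
Adding gives $\mu\le88D\Lambda G^2(1+D\epsilon\mu)$, so $\mu\le176D\Lambda G^2$. Each product $A_d\cdots A_{d'+1}$ thus has norm at most $352D\Lambda G^2$ on each coordinate block. Cauchy–Schwarz over the blocks finishes the proof. ∎

## E Proof for Theorem 4.1

By Theorem 3.1, it suffices to construct separating sketches.

### E.1 Any initialization

Take $t=\gamma/(20D\psi)$. Let the sketch of $W$ be the $\hat\Delta$ that Lemma B.2 assigns to $W-Z$. This has the stated length.

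Suppose $W$ and $W'$ share a sketch and $W'$ is resilient at $(x_i,y_i)$. The pre-activations of $W'$ form a $2t$-trajectory of $W$. Since $\|W_d-W'_d\|\le2t$ for $d\ge2$, Lemma B.1 bounds the Jacobians of $W$ by $2\psi$ within $s$ flips of this trajectory. By Lemma D.1 the two outputs differ by at most $4D\psi t=\gamma/5$. So $W$ has positive margin, which proves (a).

### E.2 Parameters for the Gaussian case

Condition on $Z_D$. With large absolute constants $C_1,C_2,C_3,C_4$, chosen in this order, set
$$\Lambda=4L,\qquad G=2L\psi,\qquad\epsilon=\frac1{200D^2\Lambda G^2},\qquad\Psi=\frac{C_1DL^2G^2}{\sqrt p},$$
$$t=\frac{\gamma}{C_2DL\Psi},\qquad\eta=t^4,\qquad q=\lceil4R^2/t^2\rceil,$$
$$r=\lceil C_3\Lambda^2\eta^{-2}q\ln(2qDm)\rceil,\qquad k=q+K+2r.$$
Then $\eta\le\epsilon$, $1/\eta\le B^{O(1)}$ and $k\le(K+R^2)B^{O(1)}$. For large $c$, the hypothesis on $p$ gives
$$Dp\ln(e/p)\le\epsilon^2/(C_4\Lambda^2).\tag{5}$$

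If $H<kB^{C_4}$, the sketch of part (a) already has length at most $(K+R^2)^2B^{O(1)}$. So assume
$$H\ge kB^{C_4}.\tag{6}$$
In particular $k+1\le s$, $s\ge pH/2$ and $e^{-H}\le\delta/4$. In layer $d$ we use Lemma B.3 with $n=2k$ and $\tau=\tau_d$.

### E.3 Subspaces outside which the weights look random

Fix $\hat\Delta\in\mathcal E$ and put $\hat W=Z+\hat\Delta$. A *state* is a sequence of frames $V_0,\dots,V_{D-1}$, each padded with zero columns to have $k$ columns. In the initial state:

- $V_0$ is the Gram–Schmidt basis of the inputs listed in Lemma B.2;
- $V_d$ spans the rows of $\hat\Delta_{d+1}$, for $1\le d\le D-2$;
- $V_{D-1}$ spans the rows of $\hat W_D$.

States will only grow. So on the orthogonal complement of $V_{d-1}$ we always have $\hat W_d=Z_d$ for $d<D$, and $\hat W_D=0$ for $d=D$. Write
$$M_d=[\hat W_dV_{d-1},\,V_d]\qquad(1\le d<D).$$

**Runs.** A run is an approximate forward pass. Its label consists of an index $i$ and vectors $c_d=(a_d,\sigma_d)\in\mathbb R^k\times\mathbb R$ for $1\le d<D$. Each $c_d$ lies in the unit ball and in the lattice $(\eta/\sqrt{k+1})\mathbb Z^{k+1}$.

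Let $\nu_0$ be the unit vector along $(I-V_0V_0^\top)x_i$. Here and below, the unit vector along $0$ means $0$. Put $U_0=[V_0,\nu_0]$, $c_0=U_0^\top x_i$ and $h_0=U_0c_0=x_i$. For $1\le d<D$, define
$$\hat g_d=\hat W_dh_{d-1},\qquad\hat f_d=\phi(\hat g_d),\qquad U_d=[V_d,\nu_d],\qquad h_d=U_dc_d.$$
Here $\nu_d$ is the unit vector along $(I-V_dV_d^\top)\hat f_d$ if $\sigma_d\ne0$, and $\nu_d=0$ otherwise. The output of the run is
$$\hat g_D=\hat W_Dh_{D-1}=\hat W_DV_{D-1}a_{D-1}.$$
The run *fails* if, for some $1\le d<D$, we have $\|M_d\|\le\Lambda$ and $\nu_{d-1}\ne0$, but $Z_d\nu_{d-1}$ is not typical for $M_d$.

**Probes.** Take a run and a sequence of patterns $\theta$ within $3s$ flips of $(\mathrm{pat}(\hat g_d))$. Form the probes of Section D.2 with the frames $U_d$ and with
$$A_d=\Theta_d\hat W_d,\qquad\chi_d=\tau_d\sqrt{\|\theta_d\|_1/H}.$$
The lines and nets are chosen and indexed by a fixed measurable rule. The label of a probe consists of the label of its run, the sets of flipped units, and the indices of its starting layer, subspace and net point. A probe *fails* if it violates (4). Unused labels never fail. The sets of labels do not depend on $Z$ or on the state.

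**Lemma E.1.** *With probability at least $1-e^{-H}$, for every $\hat\Delta\in\mathcal E$ the initial state extends to one in which no run or probe fails. In it, $V_0$ is the Gram–Schmidt basis of a list of at most $k$ inputs.*

*Proof.* Fix $\hat\Delta$, and begin by querying $Z_d$ on the columns of $V_{d-1}$ for every $d<D$.

To *execute* a run, query $Z_1\nu_0,\dots,Z_{D-1}\nu_{D-2}$ in order. To execute a probe, execute its run and then query $Z_d\xi_{d-1}/\|\xi_{d-1}\|$ for $d=d'+1,\dots,D-1$. Zero vectors are skipped. At the end of the execution, append to $V_{d-1}$ the vectors on which $Z_d$ was queried. Each frame gains at most two columns, so there is room for $r$ executions. The frame $V_0$ gains only $\nu_0$.

Every query is determined by earlier answers and is orthogonal to earlier queries to the same matrix. Its answer is therefore $\mathcal N(0,\tau_d^2I/H)$ given the past.

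When $Z_d\nu_{d-1}$ is queried, $M_d$ is already known. By Lemma B.3(2) and (6), a run with a given label fails with conditional probability at most $D\exp(-\eta^2H/64\Lambda^2)$.

When $z=Z_d\xi_{d-1}/\|\xi_{d-1}\|$ is queried, $U_d$ and $\theta_d$ are already known. Moreover $A_d\xi_{d-1}=\|\xi_{d-1}\|\Theta_dz$. The functions $\|U_d^\top\Theta_dz\|$ and $\|\Theta_dz\|$ are $1$-Lipschitz. The first has mean at most $L\sqrt{(k+1)/H}$, and the second has mean within $L/\sqrt H$ of $\chi_d$. Both errors are at most $\epsilon/2$ by (6). So a probe with a given label fails with conditional probability at most $3D\exp(-\epsilon^2H/8L^2)$.

There are at most $2m(3\sqrt{k+1}/\eta)^{(k+1)D}\le\exp(kB^{O(1)})$ run labels. Each has at most $\exp(O(DpH\ln(e/p)))$ probe labels. By (5) and (6), the failure bounds summed over all labels give at most
$$\Sigma=\exp(-\eta^2H/128\Lambda^2).$$

Now repeatedly execute a label that fails in the current state, for as long as one exists. If this continues for $r$ rounds, then some fixed sequence of $r$ labels fails in every round when executed in order. For each fixed sequence, the conditional bounds multiply. Summing over sequences and over $\hat\Delta$ bounds the probability by $|\mathcal E|\Sigma^r$. This is at most $e^{-H}$ by the choice of $r$. ∎

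**The sketch.** Work on the event of Lemma E.1. Given $W\in\mathcal H$, take $\hat\Delta$ from Lemma B.2 and its state from Lemma E.1. Then $\|\hat W_d\|\le3L$, so $\|M_d\|\le\Lambda$. The sketch of $W$ consists of:

- the ordered list of indices defining $V_0$;
- the values $\mathrm{sk}(M_1),\dots,\mathrm{sk}(M_{D-1})$;
- the $K\times k$ matrix $\hat W_DV_{D-1}$, with entries rounded down to multiples of $\eta/\sqrt{Kk}$.

Its length is at most $k^3B^{O(1)}\le(K+R^2)^3B^{O(1)}$. It does not include $\hat\Delta$.

### E.4 The sketch is separating

Let $W$ and $W'$ have the same sketch, and let $W'$ be resilient at $(x_i,y_i)$. Primes denote objects that belong to $W'$. The exact pre-activations at $x_i$ are $g^d$ and $g'^d$.

**Step 1: two matching runs.** We choose one label $(i,c_1,\dots,c_{D-1})$ for both networks. We maintain that the two runs are $3Lt$-trajectories of $W$ and $W'$, and that $\nu_d$ and $\nu'_d$ are both zero or both nonzero. This holds at the start, by Lemma B.2 and because $U_0=U'_0$.

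Suppose $c_1,\dots,c_{d-1}$ have been chosen, where $d<D$. Lemma D.1, applied to $W'$, gives
$$\|\hat g'_d-g'^d\|\le3DL\psi t\le\gamma/16.\tag{7}$$

We claim that for all $b\in\mathbb R^{k+1}$ and $w\in\mathbb R^k$ of norm at most $1$, one permutation $\Pi$ satisfies
$$\max\Big\{\|\Pi\hat g_d-\hat g'_d\|,\ \ \|\Pi\hat W_dU_{d-1}b-\hat W'_dU'_{d-1}b\|,\ \ \|\Pi V_dw-V'_dw\|\Big\}\le6\eta.\tag{8}$$
Let $Q$ have columns $(a_{d-1},0)$, $(b_1,\dots,b_k,0)$ and $(0,w)$, where $a_0=V_0^\top x_i$. Since no run fails, Lemma B.3(3) applies with $z=Z_d\nu_{d-1}$ and $z'=Z_d\nu'_{d-1}$. If $\nu_{d-1}=\nu'_{d-1}=0$, use Lemma B.3(1) instead. Each vector in (8) combines at most two columns of $[M_dQ,z]$, with coefficients in $[-1,1]$ that are the same for both networks. This proves the claim.

By (7), every such $\Pi$ also satisfies
$$\|\Pi\hat g_d-g'^d\|\le\gamma/8.\tag{9}$$
In particular $\|\hat f_d\|\le1$ and $\|\hat f'_d\|\le1$.

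Since $\phi$ is $1$-Lipschitz and commutes with permutations, (8) gives $\big|\|\hat f_d\|-\|\hat f'_d\|\big|\le6\eta$. It also gives $|\langle V_dw,\hat f_d\rangle-\langle V'_dw,\hat f'_d\rangle|\le12\eta$ for every unit $w$, so
$$\|V_d^\top\hat f_d-V_d'^\top\hat f'_d\|\le12\eta.$$
Let $\rho=\|(I-V_dV_d^\top)\hat f_d\|$, and define $\rho'$ likewise. By Pythagoras $|\rho^2-\rho'^2|\le36\eta$, so $|\rho-\rho'|\le6t^2$.

Choose $c_d$ by rounding $(V_d'^\top\hat f'_d,\ \rho'\,\mathbf 1[\rho'>t])$ toward zero to the lattice. There are two cases.

- If $\rho'\le t$, then $\sigma_d=0$ and $\nu_d=\nu'_d=0$. Both $\|h_d-\hat f_d\|$ and $\|h'_d-\hat f'_d\|$ are at most $2t$.
- If $\rho'>t$, then $\sigma_d\ge t/2$ and $\rho>0$, so $\nu_d$ and $\nu'_d$ are both nonzero. Both errors are at most $19t^2$.

In either case $\|\hat g_{d+1}-W_{d+1}\hat f_d\|\le t+2Lt\le3Lt$, and likewise for $W'$. This completes the induction.

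Inequality (7) holds for $d=D$ as well. The last part of the sketch gives $\|\hat g_D-\hat g'_D\|\le\eta$. Together with (9) and (R2), we obtain
$$\|\hat g_D-g'^D\|\le\gamma/8,\qquad\Gamma_s(\hat g_d)\ge\gamma/2\quad(d<D).\tag{10}$$

**Step 2: the diagonal blocks of $W'$.** Let $\mathcal P_d$ be the convex hull of the patterns within $2s$ flips of $\mathrm{pat}(g'^d)$. For $\theta'_d\in\mathcal P_d$, put
$$T'_d(\theta'_d)=U_d'^\top\Theta'_d\hat W'_dU'_{d-1}.$$
First let each $\theta'_d$ be one of these patterns. A product of consecutive matrices $\Theta'_dW'_d$ is a Jacobian of $W'$ (or the identity), with a diagonal factor on the left and one weight matrix on the right. By (R3), its norm is at most $L\psi$. Lemma B.1 then gives $\mathrm{gain}((\Theta'_d\hat W'_d)_d)\le G$.

By (2) and (7), $\theta'$ is within $3s$ flips of the patterns of the primed run. So all its probes pass, and Lemma D.2(1) yields
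$$\mathrm{gain}(T'(\theta'))\le4G,\qquad\mathrm{gain}(\chi(\theta'))\le4G.\tag{11}$$
By convexity, the first bound extends to all $\theta'\in\prod_d\mathcal P_d$.

**Step 3: carrying the Jacobian bound to $W$.** Let $\theta$ be any sequence of patterns within $s$ flips of $(\mathrm{pat}(\hat g_d))$. Put $T_d=U_d^\top\Theta_d\hat W_dU_{d-1}$. Fix $2\le d<D$ and unit vectors $b$ and $u=(w,\omega)$ in $\mathbb R^k\times\mathbb R$.

We first find a permutation that satisfies the first two bounds in (8) and also
$$\|\Pi U_du-U'_du\|=O(t).$$
If $\sigma_d=0$, apply (8) to $b$ and $w$. Otherwise let $w^*=\sigma_dw-\omega a_d$, which has norm at most $1$ by Cauchy–Schwarz. Then
$$U_du=(V_dw^*+\omega h_d)/\sigma_d,$$
and the same identity holds for $W'$. Apply (8) to $b$ and $w^*$. Step 1 gives $\|\Pi h_d-h'_d\|=O(t^2)$ and $\sigma_d\ge t/2$, which proves the bound.

By (2) and (9), $\Pi\theta_d$ is within $2s$ flips of $\mathrm{pat}(g'^d)$. Permuting the coordinates in the inner product gives
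$$u^\top T_db=\big\langle\Pi U_du,\ \mathrm{diag}(\Pi\theta_d)\,\Pi\hat W_dU_{d-1}b\big\rangle\le\max_{\theta'_d\in\mathcal P_d}u^\top T'_d(\theta'_d)\,b+O(Lt).$$
This holds for every unit $u$, and the set $\{T'_d(\theta'_d)b:\theta'_d\in\mathcal P_d\}$ is compact and convex. By the separating hyperplane theorem, $T_db$ lies within $O(Lt)$ of that set.

Consequently, every orbit $b_d=T_db_{d-1}$ can be written as
$$b_d=T'_d(\theta'_d)b_{d-1}+e_d,\qquad\theta'_d\in\mathcal P_d,\quad\|e_d\|\le O(Lt)\|b_{d-1}\|.$$
Since $DLGt\le1/C_2$, Lemma B.1 and (11) give $\mathrm{gain}(T)\le8G$.

The number $\chi_d$ is unchanged when $\theta_d$ is permuted. Applying (11) with $\theta'_d=\Pi\theta_d$, for one of the above permutations in each layer, gives $\mathrm{gain}(\chi(\theta))\le4G$.

Lemma D.2(2) now shows that $\mathrm{gain}((\Theta_d\hat W_d)_d)=O(DLG^2/\sqrt p)$. By Lemma B.1, replacing $\hat W$ with $W$ at most doubles this. Finally,
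$$J_\theta^{d/d'}=W_d\,(\Theta_{d-1}W_{d-1})\cdots(\Theta_{d'+1}W_{d'+1})\,\Theta_{d'}.$$
So every Jacobian of $W$ within $s$ flips of its run has norm at most $\Psi$.

**Step 4: the exact output of $W$.** By (10) and Step 3, Lemma D.1 applies to the run $(\hat g_d)$ and the exact forward pass of $W$. It gives
$$\|g^D-\hat g_D\|\le3DL\Psi t\le\gamma/8.$$
With (10), $\|g^D-g'^D\|\le\gamma/4$. By (R4) for $W'$, the margin of $W$ at $(x_i,y_i)$ is at least $\gamma/2$. The sketch is therefore separating, which proves (b). ∎

## F Comparison of our conditions with related work

We first check that the conditions have the intended scale at the standard initialization. Estimates of this kind are due to Allen-Zhu et al. (2019). Lemma D.2 gives a short derivation of the form we need.

**Proposition F.1.** *There are absolute constants $C,C'$ with the following property. Let $\tau_d=\sqrt2$, $N\le H$, $\|x\|=1$, $p\le D^{-C}$ and $H\ge p^{-C}$. With probability at least $1-\exp(-p^CH)$, every $W$ with $\|W_D\|\le4$ and $\max_{d<D}\|W_d-Z_d\|\le p^C$ satisfies (R1)–(R3) at $x$ with*
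$$s=\lfloor pH\rfloor,\qquad\alpha=3,\qquad\gamma=p^{3/2}/40,\qquad\psi=D^{C'}.$$

*Proof.* Start with the hidden layers of $Z$. Given $f^{d-1}$, the entries of $g^d$ are independent $\mathcal N(0,2\|f^{d-1}\|^2/H)$. By Gaussian concentration and Hoeffding's inequality, the following hold in every hidden layer, outside an event of the stated order:

- $\|Z_d\|\le4$;
- $\|f^d\|/\|f^{d-1}\|$ is within $1/(2D)$ of $1$, so $\|f^d\|\in[1/2,2]$;
- at most $(1+1/D)H/2$ units are active;
- at most $s/2$ entries of $g^d$ are below $p/(10\sqrt H)$ in absolute value, so $\Gamma_s(g^d)\ge p^{3/2}/20$.

Use Section D.2 with $U_d=f^d/\|f^d\|$, $A_d=\Theta_dZ_d$, $\chi_d^2=2\|\theta_d\|_1/H$, $\Lambda=4$ and $G=1$. Take blocks of size $s_1=\lfloor p_1H\rfloor$, where $p_1=D^{-C''}$ is small enough to satisfy (5). By the probe estimate and the count in Lemma E.1, all probes pass, for all $\theta$ within $3s_1$ flips, outside another such event. For these $\theta$,
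$$0\le T_d=\frac{\langle f^d,\Theta_dg^d\rangle}{\|f^d\|\|f^{d-1}\|}\le1+\frac1{2D},\qquad\chi_d^2\le1+\frac1D+6p_1.$$
Both gains are at most $8$. Lemma D.2(2) thus bounds these Jacobians by $D^{O(1)}$, for any output layer of norm at most $4$. The exponent does not depend on $p$ or $C$.

Passing to $W$ at most doubles this bound, by Lemma B.1. By Lemma D.1, the hidden pre-activations move by at most $D^{O(1)}p^C\le p^{3/2}/40$. This gives (R1) and (R2). By (2), at most $s$ units flip in each layer, and $3s\le3s_1$ gives (R3). ∎

We next show that the flips in (R3) cannot be omitted from Theorem 4.1(a).

**Proposition F.2.** *Let $D\ge4$, $H\ge2$ and $m\le4^{D-4}$. There are an initialization $Z$ and a distribution $\mathcal D$ such that every sample admits a $W$ with $\|W-Z\|_F\le1$ and $\mathrm{err}(W)\ge1/2$, for which the following hold on every training example:*

- *the layer norms are at most $\sqrt2$ and the margin is $1$;*
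- *the Jacobians at the network's own patterns have norm $1$;*
- *in each hidden layer, all pre-activations but one equal $(H-1)^{-1/2}$.*

*Proof.* Let $\mathcal D$ be uniform on the points $x_i=e_0+e_i\in\mathbb R^{2m+1}$ for $1\le i\le2m$, all with label $1$. Let $u=(1,\dots,1,0)/\sqrt{H-1}$. Take $Z_1=ue_0^\top$ and $Z_d=\mathrm{diag}(1,\dots,1,2)$ for $1<d<D$. Let $Z_D$ have rows $u^\top$ and $e_H^\top$.

Change only the first layer. Set $W_1e_i=-2^{3-D}e_H$ if $x_i$ is in the sample, and $W_1e_i=2^{3-D}e_H$ otherwise. Then $\|W-Z\|_F^2=2m\,4^{3-D}\le1$.

On a training input the last unit is inactive in every hidden layer and the output is $(1,0)$, which gives the three properties. On any other input that unit doubles $D-2$ times and the output is $(1,2)$. These inputs have probability at least $1/2$. ∎

Once small pre-activations are allowed, some condition must therefore control the weights attached to units near their threshold. NK exclude such units, and Wei and Ma (2020) control them through the all-layer margin. Condition (R3) controls them through products that are linear in each pattern, and this linearity is what permits the convexity argument of Step 3.
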